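# Hereditary Relative Regularity and a Converse of Robinson's Error Bound for Split Feasibility Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relative regularity condition of Wang, Gao, Li and Yang for the split feasibility problem $x\in C$, $Tx\in Q$ is imposed on the closed subspace $V$ spanned by $C$, and it does not pass to smaller subspaces. For a bounded linear operator $T$ on a Banach space and an arbitrary closed convex set $Q$, we determine when the condition holds, at a given solution, on every closed subspace. This happens if and only if, inside some closed subspace of finite codimension, every closed subspace either has a Slater point or is mapped isomorphically by $T$. It is also equivalent to a condition on one transfinite facial reduction chain, and to Robinson's error bound, with residual $\mathrm d(Tx,Q\cap\overline{TV})$, for all sets $C$ having the solution in their relative interior. The last equivalence fails if the constant in the bound is allowed to grow superlinearly. We then characterize the closed convex subsets of a Banach space that are relatively regular at a given point for all operators, and prove a min-max formula for them. They include a subset of $\ell_2$ for which the given point is extreme.

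**Keywords:** Relative regularity condition, Error bound, Split feasibility problem, Facial reduction, Semi-Fredholm operator

## 1 Introduction

Let $X$ be a real Banach space, $Y$ a real normed space and $T:X\to Y$ a bounded linear operator. Given closed convex sets $C\subseteq X$ and $Q\subseteq Y$, the split feasibility problem (SFP) asks for a point $x$ with
$$x\in C\quad\text{and}\quad Tx\in Q. \tag{1}$$
We fix a solution $\bar x$ and replace $C,Q$ by $C-\bar x$, $Q-T\bar x$. Thus $0\in C$ and $0\in Q$ in all that follows. We write
$$A:=T^{-1}Q\quad\text{and}\quad S:=C\cap A .$$

The SFP goes back to Censor and Elfving [5], and a standard method for it is Byrne's CQ algorithm [4]. Wang, Hu, Li and Yao [16] obtained linear convergence of this algorithm from the bounded linear regularity property, that is, an estimate $\mathrm d(x,S)\le\gamma_r\,\mathrm d(Tx,Q)$ for $x\in C$ with $\|x\|\le r$. To verify this property, Wang, Gao, Li and Yang [15] adapted a condition of Burke and Ferris [3]. Their *relative regularity condition* on a closed subspace $V\subseteq X$, taken at the origin, requires $\delta,\mu>0$ such that
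$$\delta\mathbf B\cap\overline{TV}\subseteq\mu T(\mathbf B\cap V)+Q, \tag{2}$$
where $\mathbf B$ denotes the closed unit ball. They use it with $V=\overline{\operatorname{span}}\,C$. They show that it holds if $TV$ is complete [15, Corollary 3.1], and under Slater-type or polyhedrality assumptions [15, Proposition 4.1]. Further sufficient conditions for the stability of the SFP are given in [14].

Condition (2) is not inherited by smaller subspaces. For example, if $Y$ is complete and $Q=\{0\}$, it says that $TV$ is closed, and an orthogonal projection can map a closed subspace onto a nonclosed one. So (2) has to be checked again whenever $C$ changes. This suggests a question that does not seem to have been asked: *for which pairs $(T,Q)$ does (2) hold on every closed subspace?* We call such pairs *hereditarily regular*.

For complete $Y$ and $Q=\{0\}$ the answer is classical: $T$ is upper semi-Fredholm or has finite rank. One might therefore expect that, in general, either $T$ is upper semi-Fredholm or
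$$\delta\mathbf B\cap H\subseteq Q\quad\text{for some $\delta>0$ and some closed subspace $H$ of finite codimension in }\overline{TX}. \tag{4}$$
We prove this for cones, symmetric sets and generalized polyhedra (Corollary 4.1), but it is false in general. The general answer is Theorem 4.1. A pair is hereditarily regular exactly when, after finitely many linear equations are imposed, every closed subspace either has a Slater point or is mapped isomorphically by $T$. Which alternative holds may depend on the subspace. The property can be tested on a single chain of subspaces, and this chain can be transfinite even in $\ell_2$.

Theorem 4.1 also contains a converse of Robinson's error bound [12] (see [17] for a relative version). If $0\in\operatorname{ri}C$ and $V=\overline{\operatorname{span}}\,C$, then (2) gives $\gamma>0$ such that
$$\mathrm d(x,S)\le\gamma(1+\|x\|)\,\mathrm d(Tx,Q\cap\overline{TV})\quad\text{for each }x\in C. \tag{3}$$
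As in [15], this yields the bounded linear regularity property whenever the pair $\{\overline{TV},Q\}$ is boundedly linearly regular. For one set $C$, (3) does not imply (2). We prove that (3) for all such $C$ does imply (2) for all $V$, and that the factor $1+\|x\|$ is the exact threshold for this implication. Finally, Theorem 4.2 describes the subsets $Q$ of a Banach space for which (2) holds for every operator.

The closest earlier results concern linear or symmetric data. For symmetric $Q$, the equivalence (c)$\Leftrightarrow$(d) in Theorem 4.2 amounts to the known theorem that an operator range of infinite codimension meets some infinite-dimensional closed subspace only at the origin; see Drewnowski [6] and Kitson and Timoney [9]. Our proofs use the following earlier ideas:

- Lemma 3.1 is a variant of the characterization of compactly epi-Lipschitzian convex sets by Borwein, Lucet and Mordukhovich [1].
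- Proposition 3.1 adapts constructions of Mazur and Kato (see [8, 11]) to one-sided constraints.
- The chain in Definition 3.1 is a transfinite form of the facial reduction of Borwein and Wolkowicz [2]. For lexicographic descriptions of semispaces and faces, see [7, 10, 13].

Section 2 fixes notation and proves the easy sufficient conditions. Section 3 constructs the subspaces on which the error bound fails and studies the facial chain. The main theorems and the examples are in Section 4, and Section 5 concludes.

## 2 Notations and Preliminaries

For a closed subspace $H$ and a set $D$, let $\operatorname{int}_HD$ be the interior of $D\cap H$ in $H$. The relative interior $\operatorname{ri}C$ is taken in the closed affine hull of $C$. We put $\operatorname{cone}D:=\{td:t\ge0,\ d\in D\}$. A *cofinite* subspace of $V$ is a closed linear subspace of finite codimension in $V$.

Let $V\subseteq X$ be a closed subspace. We say that $T$ is *bounded below* on $V$ if $\|Tv\|\ge c\|v\|$ on $V$ for some $c>0$. We write $T|_V\in\Phi_+$ (upper semi-Fredholm) if $T$ is bounded below on a cofinite subspace of $V$. This property is unchanged when $V$ is replaced by a cofinite subspace. It implies that every bounded sequence $(x_n)$ in $V$ with $Tx_n\to0$ has a convergent subsequence.

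We use the standard criterion for basic sequences [11, Proposition 1.a.3]. Suppose that the $x_n$ are nonzero and that $\|\sum_{k\le n}c_kx_k\|\le2\|\sum_{k\le N}c_kx_k\|$ for all $n\le N$ and all scalars $c_k$. Then every $x\in\overline{\operatorname{span}}\{x_n\}$ has a unique expansion $x=\sum c_nx_n$, and
$$|c_n|\,\|x_n\|\le4\|x\|. \tag{5}$$
We call such a sequence *2-basic*.

For a closed subspace $V\subseteq X$, put
$$L(V):=\operatorname{span}(A\cap V),\qquad K(V):=\overline{\operatorname{cone}}(A\cap V),\qquad V':=K(V)\cap(-K(V)).$$
Then $V'$ is a closed subspace of $V$, and $K(V)+V'=K(V)$.

**Definition 2.1.** *Let $V\subseteq X$ be a closed subspace.*

(a) *A point $u\in V$ is a Slater point of $V$ if $Tu\in\operatorname{int}_{\overline{TV}}Q$.*

(b) *$V$ is thick if $L(V)$ is a cofinite subspace of $V$ and has a Slater point.*

Since $Q$ is closed, $u\in V$ is a Slater point of $V$ if and only if, for some $\delta>0$,
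$$u+v\in A\quad\text{for each }v\in V\text{ with }\|Tv\|\le\delta. \tag{6}$$
A Slater point of $V$ is thus a Slater point of every closed subspace of $V$ containing it. If $V$ is thick, then $K(V)=K(L(V))\subseteq L(V)$.

**Lemma 2.1.** *Let $u$ be a Slater point of $V$. Then $u\in\operatorname{int}_VK(V)$, and every $v\in\operatorname{int}_VK(V)$ has a positive multiple that is a Slater point of $V$.*

*Proof.* By (6), $u\in\operatorname{int}_VA$. Hence the convex set $\operatorname{cone}(A\cap V)$ has the same interior in $V$ as its closure $K(V)$. For small $\varepsilon>0$ we can therefore write $v-\varepsilon u=ta$ with $t\ge0$ and $a\in A\cap V$. By convexity, $v/(\varepsilon+t)$ satisfies (6) with $\varepsilon\delta/(\varepsilon+t)$ in place of $\delta$. □

The next lemma is a slight extension of the sufficient conditions in [15].

**Lemma 2.2.** *Suppose that $V$ has a cofinite subspace $W$ such that $T$ is bounded below on $W$ or $W$ has a Slater point. Then (2) holds on $V$.*

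*Proof.* In the first case $TW$ is complete, and $\delta\mathbf B\cap\overline{TW}\subseteq T(\mathbf B\cap W)$ for some $\delta>0$. In the second case $\delta\mathbf B\cap\overline{TW}\subseteq Q-Tu$ for some $\delta>0$ and $u\in W$. So (2) holds on $W$.

Choose a finite-dimensional subspace $F\subseteq V$, on which $T$ is injective, such that $\overline{TV}=\overline{TW}\oplus TF$. The associated projections are bounded. Hence there is $c>0$ such that each $y\in\overline{TV}$ equals $y_0+Tv$ with $y_0\in\overline{TW}$, $v\in F$ and $\|y_0\|,\|v\|\le c\|y\|$. Applying (2) on $W$ to $y_0$ gives (2) on $V$. □

The following argument is Robinson's [12].

**Lemma 2.3.** *Let $0\in\operatorname{ri}C$ and $V=\overline{\operatorname{span}}\,C$. Then (2) implies (3) for some $\gamma>0$.*

*Proof.* Multiplying (2) by a small positive number, we may assume that $\mu\le1$ and $\mu\mathbf B\cap V\subseteq C$. Let $x\in C\setminus S$, $q\in Q\cap\overline{TV}$ and $\rho:=\|Tx-q\|>0$. By (2),
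$$\tfrac\delta\rho(Tx-q)=q'-Tv\quad\text{for some }q'\in Q,\ v\in\mu\mathbf B\cap V.$$
The point $s:=(\delta x+\rho v)/(\delta+\rho)$ lies in $C$, and $Ts=(\delta q+\rho q')/(\delta+\rho)\in Q$. Moreover $\|x-s\|\le\rho(1+\|x\|)/\delta$. Taking the infimum over $q$ proves (3). □

## 3 Thick Subspaces and the Facial Chain

We first show that a subspace which is not thick carries many almost supporting functionals.

**Lemma 3.1.** *Suppose that the closed subspace $V$ is not thick. Regard $R:=TV$ as a normed space and put $D:=Q\cap R\cap\mathbf B$. Let $F\subseteq V$ be a finite-dimensional subspace, $W$ a cofinite subspace of $V$, and $\varepsilon>0$. Then there exist $f\in R^*$ and $w\in W$ such that*
$$f|_{TF}=0,\qquad\sup_Df\le\varepsilon,\qquad f(Tw)=1,\qquad\|Tw\|\le4.$$

*Proof.* Let $M$ be the closure of $TW$ in $R$. The space $R/M$ is finite-dimensional, so its unit ball lies in the convex hull of finitely many points of norm less than $2$. Lift these points to $2\mathbf B\cap R$, and let $G$ be spanned by the lifts and $TF$. Then $\mathbf B\cap R\subseteq G+(3\mathbf B\cap M)$. Hence every norm-one $f\in R^*$ vanishing on $G$ has $\|f|_{TW}\|\ge1/3$. It suffices to find such an $f$ with $\sup_Df\le\varepsilon$.

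Suppose there is none. The convex set $D+G$ is closed in $R$, because $D$ is closed and bounded in $R$ and $\dim G<\infty$. By the separation theorem it contains $\varepsilon\mathbf B\cap R$. Thus
$$\varepsilon\mathbf B\cap R\subseteq D+P,\quad\text{where }P:=G\cap(1+\varepsilon)\mathbf B. \tag{7}$$
Put $N:=\operatorname{span}D$. By (7), $R=N\oplus G_1$ for some subspace $G_1\subseteq G$, and the projection onto $G_1$ along $N$ is bounded. So $N$ is cofinite in $R$.

Choose $d_1,\dots,d_k\in D$ whose span contains $G\cap N$, and let $d_0\in\operatorname{ri}\operatorname{co}\{0,d_1,\dots,d_k\}$. Then $d_0+t(P\cap N)\subseteq D$ for some $t>0$. By (7), each $y\in\varepsilon\mathbf B\cap N$ equals $d+p$ with $d\in D$ and $p\in P\cap N$. Therefore
$$\frac{d_0+ty}{1+t}=\frac{(d_0+tp)+td}{1+t}\in D.$$
So $D$ has nonempty interior in $N$.

Finally, $A\cap V$ contains $V\cap\ker T$ and its image spans $N$. Hence $L(V)=V\cap T^{-1}N$. This subspace is cofinite in $V$ and has a Slater point by (6). Thus $V$ is thick, a contradiction. □

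In what follows $\varepsilon_n:=2^{-n}/18$ for $n\ge1$.

**Proposition 3.1.** *Suppose that the closed subspace $V$ is not thick. Then $V$ contains a 2-basic sequence $(x_n)$ such that $\|Tx_n\|\le9$ and*
$$\sum_nc_nx_n\in A\ \Longrightarrow\ |c_n|\le\varepsilon_n\ \text{ for each }n. \tag{8}$$
*If $T|_V\notin\Phi_+$, one can also arrange that $\|x_n\|\ge n$.*

*Proof.* Let $R$ and $D$ be as in Lemma 3.1. We construct cofinite subspaces $V=W_0\supseteq W_1\supseteq\cdots$, vectors $x_n\in W_{n-1}$ and functionals $f_n,g_n\in R^*$. Write $F_n:=\operatorname{span}\{x_1,\dots,x_n\}$ and $F_0:=\{0\}$.

At step $n$, apply Lemma 3.1 to $F_{n-1}$, $W_{n-1}$, $\varepsilon_n$ to obtain $f_n$ and a vector $a$. Apply it again to $F_{n-1}+\mathbb Ra$, $W_{n-1}\cap\ker(f_nT)$, $\varepsilon_n$ to obtain $g_n$ and a vector $b$. Put
$$Z:=W_{n-1}\cap\ker(f_nT)\cap\ker(g_nT),\qquad x_n:=a-b+w,$$
where $w\in Z$ and $\|Tw\|\le1$. If $T|_V\notin\Phi_+$, then $T$ is not bounded below on $Z$, and we choose $w$ so large that $\|x_n\|\ge n$. Otherwise we take $w=0$. In both cases
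$$\|Tx_n\|\le9,\qquad f_n(Tx_n)=1,\qquad g_n(Tx_n)=-1.$$
Choose finitely many norm-one functionals $\phi_i\in X^*$ with $\max_i\phi_i(u)\ge\|u\|/2$ on $F_n$. Put $W_n:=Z\cap\bigcap_i\ker\phi_i$. Then $\|u\|\le2\|u+v\|$ for $u\in F_n$ and $v\in W_n$.

The resulting sequence is 2-basic, and $f_n(Tx_k)=g_n(Tx_k)=0$ for $k\ne n$. Let $x=\sum c_nx_n\in A$, and suppose first that $\|Tx\|\le1$. Then $Tx\in D$, so
$$c_n=f_n(Tx)\le\varepsilon_n\quad\text{and}\quad-c_n=g_n(Tx)\le\varepsilon_n.$$
It follows that $\|Tx\|\le9\sum\varepsilon_n=1/2$. The case $\|Tx\|>1$ cannot occur, since the same estimate would apply to $x/\|Tx\|\in A$. This proves (8). □

**Proposition 3.2.** *Suppose that for each closed subspace $W\subseteq X$ there is $\gamma>0$ such that*
$$\mathrm d(x,A\cap W)\le\gamma(1+\|x\|)\|Tx\|\quad\text{for each }x\in W. \tag{9}$$
*Then every closed subspace $V$ with $T|_V\notin\Phi_+$ is thick.*

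*Proof.* Otherwise take $(x_n)$ from Proposition 3.1 with $\|x_n\|\ge n$, and let $W$ be its closed span. For $t>0$, (5), (8) and (9) give
$$\tfrac14(t-\varepsilon_n)\|x_n\|\le\mathrm d(tx_n,A\cap W)\le9\gamma t(1+t\|x_n\|).$$
Divide by $\|x_n\|$ and let $n\to\infty$. We obtain $t\le36\gamma t^2$ for all $t>0$, which is impossible. □

We now turn to facial reduction.

**Definition 3.1.** *The facial chain of $(T,Q)$ is defined by*
$$V_0:=X,\qquad V_{\alpha+1}:=V_\alpha',\qquad V_\lambda:=\bigcap_{\alpha<\lambda}V_\alpha\ \text{ for limit ordinals }\lambda.$$
*Its length $\tau$ is the least ordinal such that $T|_{V_\tau}\in\Phi_+$ or $V_\tau'=V_\tau$. Write $K_\alpha:=K(V_\alpha)$. The chain is admissible if*

(C1) *for each $\alpha<\tau$, $V_\alpha$ is thick and $\dim V_\alpha/V_{\alpha+1}<\infty$;*

(C2) *for all but finitely many $\alpha<\tau$, $K_\alpha$ is a half-space of $V_\alpha$;*

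(C3) *$T|_{V_\tau}\in\Phi_+$, or $0$ is a Slater point of $V_\tau$.*

The ordinal $\tau$ exists because a decreasing transfinite sequence of subsets of $X$ is eventually constant. The next two lemmas describe one step of the chain and a sequence of steps.

**Lemma 3.2.** *Suppose that $V$ is thick and $0<\dim V/V'<\infty$. Then there are a finite-dimensional subspace $F$ and a vector $u\in L(V)$ such that*

(i) *$V=F\oplus(\mathbb Ru+V')$ and $F\cap K(V)=\{0\}$;*

(ii) *each vector in $u+V'$ has a positive multiple that is a Slater point of $L(V)$;*

(iii) *$F=\{0\}$ if and only if $K(V)$ is a half-space of $V$.*

*Proof.* If $K(V)=V'$, then $L(V)=V'$. Take $u=0$, let $F$ be a complement of $V'$ in $V$, and apply Lemma 2.1.

Otherwise $K(V)/V'$ is a nonzero closed pointed cone in a finite-dimensional space. So some $\phi\in V^*$ vanishes on $V'$ and is positive on $K(V)\setminus V'$. Let $u$ be a Slater point of $L(V)$. Then $u+V'\subseteq\operatorname{int}_{L(V)}K(V)$, and (ii) follows from Lemma 2.1. Also $u\notin V'$, since otherwise $K(V)=L(V)$ would be a subspace. Thus $\phi(u)>0$, and any complement $F$ of $V'$ in $\ker\phi$ satisfies (i) and (iii). □

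**Lemma 3.3.** *Let $\alpha_1<\alpha_2<\cdots$ be a finite or infinite sequence of ordinals. Let $E_n\subseteq V_{\alpha_n}$ be finite-dimensional subspaces with $E_n\cap K_{\alpha_n}=\{0\}$. Put $E:=\sum_nE_n$ (the algebraic sum) and $U:=\bigcap_nV_{\alpha_n+1}$. Then the sum is direct, $E\cap U=\{0\}$, and $A\cap\overline E\subseteq U$.*

*Proof.* Consider $x=e_1+\dots+e_N+v$ with $e_k\in E_k$ and $v\in V_{\alpha_N+1}$. Suppose that some $e_k$ is nonzero, and let $e_n$ be the first such term. Then
$$x\in e_n+V_{\alpha_n+1}\subseteq V_{\alpha_n}\setminus K_{\alpha_n},$$
so $x\notin A$ and $x\notin U$. Taking $v=0$ gives the first two assertions. The subspace $E_1+\dots+E_N+V_{\alpha_N+1}$ is closed and contains $E$. Hence $A\cap\overline E\subseteq V_{\alpha_N+1}$ for every $N$. □

When (C1) holds, we write $F_\alpha,u_\alpha$ for the objects that Lemma 3.2 assigns to $V_\alpha$, $\alpha<\tau$.

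**Proposition 3.3.** *If every closed subspace $V$ with $T|_V\notin\Phi_+$ is thick, then the facial chain is admissible.*

*Proof.* (C1). Let $\alpha<\tau$. Then $T|_{V_\alpha}\notin\Phi_+$, so $V_\alpha$ is thick. By the bipolar theorem, $V_{\alpha+1}$ is the common kernel of the functionals in $V_\alpha^*$ that are nonnegative on $K_\alpha$. Suppose that it has infinite codimension in $V_\alpha$. Then there is a linearly independent sequence $(\phi_n)$ of such functionals, each of norm one. Put $W:=\ker\sum_n2^{-n}\phi_n$. This subspace is cofinite in $V_\alpha$, so $T|_W\notin\Phi_+$. But every $\phi_n$ vanishes on $A\cap W$, so $L(W)$ has infinite codimension in $W$. This contradicts the hypothesis.

(C2). Suppose that $F_{\alpha_n}\ne\{0\}$ for an infinite sequence $\alpha_1<\alpha_2<\cdots<\tau$. Choose $e_n\in F_{\alpha_n}$ with $\|e_n\|=4^{-n}$. By (C1), $T|_{V_{\alpha_n+1}}\notin\Phi_+$. We can therefore choose, inductively, unit vectors $w_n\in V_{\alpha_n+1}$ with $\|Tw_n\|\le1/n$ that are annihilated by fixed norming functionals of $w_1,\dots,w_{n-1}$. Then $\|w_n-w_k\|\ge1$ for $k<n$.

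Put $x_n:=e_n+w_n$ and $W:=\overline{\operatorname{span}}\{x_n\}$. The sequence $(x_n)$ is bounded, has no convergent subsequence, and satisfies $Tx_n\to0$. Hence $T|_W\notin\Phi_+$. Since $K_{\alpha_n}+V_{\alpha_n+1}=K_{\alpha_n}$, we have $\mathbb Rx_n\cap K_{\alpha_n}=\{0\}$. By Lemma 3.3 with $E_n=\mathbb Rx_n$, we get $L(W)\subseteq U$, and the $x_n$ are linearly independent modulo $U$. So $W$ is not thick, a contradiction.

(C3). If $T|_{V_\tau}\notin\Phi_+$, then $V_\tau$ is thick and $K_\tau=V_\tau$. Hence $L(V_\tau)=V_\tau$, and Lemma 2.1 applies with $v=0$. □

**Proposition 3.4.** *Suppose that (C1) and (C2) hold, and put $m:=\sum_{\alpha<\tau}\dim F_\alpha<\infty$. Then there exist*

(i) *an $m$-dimensional subspace $F\subseteq X$ with $F\cap A=\{0\}$;*

(ii) *a closed subspace $X_1\subseteq X$ of codimension at most $m$ such that every closed subspace $V\subseteq X_1$ with $V\not\subseteq V_\tau$ has a Slater point.*

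*Proof.* By Lemma 3.3, $F:=\sum_\alpha F_\alpha$ satisfies (i).

By the Hahn-Banach theorem, the projection of $V_\alpha$ onto $F_\alpha$ along $\mathbb Ru_\alpha+V_{\alpha+1}$ extends to a bounded operator $P_\alpha:X\to F_\alpha$. The subspace $X_1:=\bigcap_{\alpha<\tau}\ker P_\alpha$ has codimension at most $m$.

Let $V$ be as in (ii). The least $\beta$ with $V\not\subseteq V_\beta$ is a successor $\alpha+1$ with $\alpha<\tau$. Then
$$V\subseteq V_\alpha\cap X_1\subseteq\mathbb Ru_\alpha+V_{\alpha+1}\subseteq L(V_\alpha).$$
Since $V\not\subseteq V_{\alpha+1}$, the subspace $V$ meets $u_\alpha+V_{\alpha+1}$. By Lemma 3.2(ii) it contains a Slater point of $L(V_\alpha)$, and this is a Slater point of $V$. □

## 4 Hereditary Regularity for the SFP

### 4.1 Characterizations for a Fixed Operator

**Theorem 4.1.** *Let $X$ be a Banach space, $Y$ a normed space, $T:X\to Y$ a bounded linear operator, and $Q\subseteq Y$ a closed convex set with $0\in Q$. The following are equivalent:*

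(a) *the relative regularity condition (2) holds on every closed subspace of $X$;*

(b) *for every closed convex $C\subseteq X$ with $0\in\operatorname{ri}C$, there is $\gamma>0$ such that (3) holds with $V=\overline{\operatorname{span}}\,C$;*

(c) *for every closed subspace $W\subseteq X$, there is $\gamma>0$ such that (9) holds;*

(d) *the facial chain of $(T,Q)$ is admissible;*

(e) *$X$ has a cofinite subspace $X_0$ such that, for every closed subspace $V\subseteq X_0$, either $T$ is bounded below on $V$ or $TV\cap\operatorname{int}_{\overline{TV}}Q\ne\emptyset$.*

*Proof.* (a)$\Rightarrow$(b) is Lemma 2.3. For (b)$\Rightarrow$(c), take $C=W$ and use $0\in Q$. Propositions 3.2 and 3.3 give (c)$\Rightarrow$(d).

Assume (d), and take $X_1$ from Proposition 3.4. Only the subspaces of $X_1\cap V_\tau$ remain to be treated. If $0$ is a Slater point of $V_\tau$, it is a Slater point of each of them, and (e) holds with $X_0=X_1$. Otherwise, by (C3), $T$ is bounded below on the common kernel of finitely many functionals in $V_\tau^*$. Extend them to $X$, and let $X_0$ be the intersection of their kernels with $X_1$. Then (e) holds again.

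Finally, (e)$\Rightarrow$(a) follows from Lemma 2.2 with $W=V\cap X_0$. □

For many sets the chain stops after at most one step, and the theorem becomes a dichotomy.

**Corollary 4.1.** *In the setting of Theorem 4.1, suppose that $\operatorname{cone}Q$ is closed or is a linear subspace. (This holds if $Q$ is a cone, a generalized polyhedron or a symmetric set, or if $0\in\operatorname{ri}Q$.) Then $(T,Q)$ is hereditarily regular if and only if $T\in\Phi_+$ or (4) holds.*

*Proof.* If $T\in\Phi_+$, then (e) of Theorem 4.1 is clear. If (4) holds, then (e) holds with $X_0=T^{-1}H$.

Conversely, suppose that the pair is hereditarily regular and $T\notin\Phi_+$. The cone $\operatorname{cone}A=T^{-1}(\operatorname{cone}Q)$ is closed or is a subspace. In the first case $V_1\subseteq\operatorname{cone}A$, and in the second case $V_1=K_0\supseteq A$. In both cases $K(V_1)=V_1$, so $\tau\le1$. By (C1), $V_\tau$ is cofinite in $X$, and hence $T|_{V_\tau}\notin\Phi_+$. Now (C3) gives (4) with $H=\overline{TV_\tau}$. □

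For a pointed cone, such as the positive cone of $L^p$, condition (4) says that $T$ has finite rank.

The same argument applies to an arbitrary $Q$ when the residual is $\mathrm d(Tx,Q)$. It shows that finite codimension, which is assumed in several parts of [15, Theorem 4.3], is necessary in the following sense.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $T\notin\Phi_+$. Suppose that for every closed subspace $C$, SFP (1) has the bounded linear regularity property with constants $\gamma_r\le\gamma(1+r)$, where $\gamma$ may depend on $C$. Then (4) holds.*

*Proof.* The hypothesis implies (c) of Theorem 4.1. Let $v\in V_1$. Since $v\in K_0$, we have $\mathrm d(tv,A)=o(t)$ as $t\downarrow0$, and hence $\mathrm d(tTv,Q)=o(t)$. The hypothesis with $C=V_1$ gives $\mathrm d(tv,A\cap V_1)=o(t)$. Thus $K(V_1)=V_1$, and we conclude as in Corollary 4.1. □

### 4.2 Sets That Are Regular for Every Operator

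**Theorem 4.2.** *Let $Y$ be a Banach space and $Q\subseteq Y$ a closed convex set with $0\in Q$. The following are equivalent:*

(a) *condition (2) holds with $V=X$ for every Banach space $X$ and every bounded linear operator $T:X\to Y$;*

(b) *condition (2) holds with $V=\ell_2$ for every compact linear operator $T:\ell_2\to Y$;*

(c) *every infinite-dimensional closed subspace of $Y$ contains a nonzero point of $Q$;*

(d) *$Y$ has a cofinite subspace $Y_0$ in which every line through the origin contains a nonzero point of $Q$.*

*If these conditions hold, then*
$$\min\{\operatorname{codim}Y_0:\ Y_0\text{ as in (d)}\}=\max\{\dim E:\ E\subseteq Y\text{ a subspace},\ E\cap Q=\{0\}\}. \tag{10}$$

*Proof.* (a)$\Rightarrow$(b) is trivial.

(b)$\Rightarrow$(c). Suppose that $E$ is an infinite-dimensional closed subspace with $E\cap Q=\{0\}$. Take a compact operator $T:\ell_2\to E$ of infinite rank. Then (2) reduces to $\delta\mathbf B\cap\overline{T\ell_2}\subseteq\mu T\mathbf B$. This is impossible, since the right-hand side is relatively compact.

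(c)$\Rightarrow$(a). We claim that every closed subspace of $Y$ is thick for the pair $(\mathrm{Id}_Y,Q)$. Otherwise Proposition 3.1 gives a 2-basic sequence $(y_n)$ with $\|y_n\|\le9$ such that $\sum c_ny_n\in Q$ implies $|c_n|\le\varepsilon_n$. Partition $\mathbb N$ into infinite sets $N_1,N_2,\dots$, and put
$$E:=\overline{\operatorname{span}}\Big\{\sum_{n\in N_j}\sqrt{\varepsilon_n}\,y_n:\ j\ge1\Big\}.$$
This subspace is infinite-dimensional. For $y=\sum c_ny_n\in E$, the ratio $c_n/\sqrt{\varepsilon_n}$ is constant on each $N_j$. If also $y\in Q$, this ratio tends to zero, so $y=0$. This contradicts (c) and proves the claim.

Now let $T:X\to Y$ be given. By the claim, $\overline{TX}$ has a cofinite subspace $N$ with $\operatorname{int}_NQ\ne\emptyset$. A dense subspace meets each cofinite subspace densely, so $TX\cap N$ is dense in $N$. Hence the cofinite subspace $T^{-1}N$ of $X$ has a Slater point, and Lemma 2.2 gives (a).

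(d)$\Rightarrow$(c). If $Y_0$ is as in (d) and $E\cap Q=\{0\}$, then $E\cap Y_0=\{0\}$. Therefore
$$\dim E\le\operatorname{codim}Y_0. \tag{11}$$

(a)$\Rightarrow$(d) and (10). Let $X:=Y\times\ell_2$ and $T(y,w):=y$. Applying (a) to the restrictions of $T$, we see that $(T,Q)$ is hereditarily regular. So its facial chain is admissible. Every $V_\alpha$ contains $\ker T$, hence $T|_{V_\tau}\notin\Phi_+$, and $0$ is a Slater point of $V_\tau$. Take $m,F,X_1$ from Proposition 3.4. Then every closed subspace of $X_1$ has a Slater point.

Applying this to lines shows that $Y_0:=\{y:(y,0)\in X_1\}$ satisfies (d), and $\operatorname{codim}Y_0\le m$. Since $F\cap A=\{0\}$ and $\ker T\subseteq A$, the subspace $E:=TF$ has dimension $m$ and meets $Q$ only at $0$. Together with (11), this proves (10). □

### 4.3 Examples

The first example shows that the dichotomy of Corollary 4.1 fails for general $Q$, and that transfinite chains occur.

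**Example 4.1.** Let $\lambda$ be a countable limit ordinal, for instance $\omega$, and let $Y=\ell_2(\lambda)$. Choose $c_\alpha>0$ with $\sum_{\alpha<\lambda}c_\alpha<\infty$, and put $\varphi(t):=\min\{1,\sqrt t\}$ for $t\ge0$. Starting from $Q_0:=Y$, define
$$h_\beta(y):=y_\beta+\sum_{\alpha<\beta}c_\alpha\varphi(h_\alpha(y))\quad(y\in Q_\beta),\qquad Q_{\beta+1}:=\{y\in Q_\beta:h_\beta(y)\ge0\},$$
and take intersections at limit ordinals. The series converge uniformly, and $\varphi$ is continuous, concave and nondecreasing. By induction, $Q_\beta$ is closed and convex, and $h_\beta$ is continuous and concave on it. Put $Q:=Q_\lambda$. Then $0\in Q$.

Let $y_\alpha$ be the first nonzero coordinate of a vector $y\neq0$. Then $h_\beta(y)=0$ for $\beta<\alpha$, and $h_\alpha(y)=y_\alpha$. So $y\notin Q$ if $y_\alpha<0$. On the other hand,
$$y_\alpha>0\ \text{ and }\ \|y\|\le c_\alpha\varphi(y_\alpha)\ \Longrightarrow\ y\in Q, \tag{12}$$
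because inductively $h_\beta(y)\ge-\|y\|+c_\alpha\varphi(y_\alpha)\ge0$ for $\beta>\alpha$. If $y_\alpha>0$, then (12) applies to $ty$ for all small $t>0$. Thus $\operatorname{cone}Q$ is the lexicographic cone.

It follows that Theorem 4.2(d) holds with $Y_0=Y$. So $(T,Q)$ is hereditarily regular for every $T$, although $0$ is an extreme point of $Q$. Now let $T$ be a compact diagonal operator on $Y$ with positive entries. Then $T\notin\Phi_+$ and (4) fails. The facial chain is $V_\alpha=\{x:x_\beta=0\text{ for }\beta<\alpha\}$, and its length is $\lambda$.

The second example shows that one pair may need both alternatives in Theorem 4.1(e).

**Example 4.2.** Keep $Q$ and the diagonal operator $T$ of Example 4.1. On $Y\times\ell_2$ put
$$\widetilde T(x,w):=(Tx,w),\qquad\widetilde Q:=\Big\{(y,w):\ y\in Q,\ \|w\|\le\sum_{\alpha<\lambda}c_\alpha\varphi(h_\alpha(y))\Big\}.$$
The set $\widetilde Q$ is closed and convex. Let $V$ be a closed subspace. If $V\subseteq\{0\}\times\ell_2$, then $\widetilde T$ is an isometry on $V$. Otherwise let $\alpha$ be least such that $x_\alpha\ne0$ for some $(x,w)\in V$. By (12), the set
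$$\{(y,w)\in\overline{\widetilde TV}:\ y_\alpha>0,\ \|y\|+\|w\|<c_\alpha\varphi(y_\alpha)\}$$
lies in $\widetilde Q$. It is relatively open and meets $\widetilde TV$, so $V$ has a Slater point. Hence the pair is hereditarily regular.

However, no nonzero closed subspace of $\{0\}\times\ell_2$ has a Slater point, and $\widetilde T$ is bounded below on no infinite-dimensional subspace of $Y\times\{0\}$. Every cofinite subspace contains subspaces of both kinds.

The third example shows that the linear factor in (3) cannot be enlarged.

**Example 4.3.** Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. On $X=Y=\ell_2$ put
$$(Tx)_n:=\frac{x_n}{n\psi(n)},\qquad Q:=\{y:|y_n|\le1/\psi(n)\text{ for each }n\}.$$
Let $C$ be any closed convex set containing $0$, and let $x\in C\setminus S$. The number $p:=\max_n|x_n|/n$ exceeds $1$ and is attained at some $n\le\|x\|$. We have $x/p\in S$ and $\mathrm d(Tx,Q)\ge(p-1)/\psi(n)$. Hence
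$$\mathrm d(x,S)\le\|x\|\,\psi(\|x\|)\,\mathrm d(Tx,Q)\quad\text{for each }x\in C.$$

Yet the pair is not hereditarily regular. A subspace of codimension $k$ contains, for each $n$, a unit vector supported in $\{n,\dots,n+k\}$, and one of its coordinates has modulus at least $(k+1)^{-1/2}$. So (4) fails. Since $T$ is compact and $Q$ is symmetric, Corollary 4.1 applies.

The last example shows that Theorem 4.1 has no counterpart for a single subspace.

**Example 4.4.** (i) On $X=Y=\mathbb R\times\ell_2$ put
$$T(t,x):=(t,(x_n/n)_n),\qquad Q:=\Big\{(s,y):\sum_nny_n^2\le s\Big\}.$$
If $g:=\sum_nx_n^2/n-t>0$, then $(t+g,x)\in A$. For $(s,y)\in Q$, summing the inequalities $x_n^2/n-ny_n^2\le2x_n(x_n/n-y_n)$ gives
$$g\le(1+2\|x\|)\,\|T(t,x)-(s,y)\|.$$
So (3) holds for $C=X$. But (2) fails for $V=X$, because $T$ is compact with dense range and bounded subsets of $Q$ are relatively compact.

(ii) Let $T:\ell_1\to c_0$ be given by $(Tx)_n:=\sum_{k\ge n}x_k$, and let $Q$ be the positive cone of $c_0$. For $y\in\mathbf B$, the sequence $m_n:=\sup_{k\ge n}|y_k|$ lies in $T\mathbf B$, and $y+m\in Q$. So (2) holds for $V=\ell_1$.

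Nevertheless, no infinite-dimensional closed subspace $V$ satisfies either alternative in Theorem 4.1(e). The first fails because $\ell_1$ and $c_0$ have no isomorphic infinite-dimensional subspaces [11]. A Slater point $u$ would give $|y_n|\le(Tu)_n$ for all $y\in\delta\mathbf B\cap TV$. This ball would then be relatively compact, which is impossible since $T$ is injective.

## 5 Conclusions

For operators defined on a Banach space, we have determined when the relative regularity condition of [15] holds at a given solution on every closed subspace. Up to finite codimension, it then holds on each subspace because of a lower bound for $T$ or because of a Slater point. In this hereditary form the condition is both necessary and sufficient for the error bound (3) to hold for all $C$ with $0\in\operatorname{ri}C$.

For cones, symmetric sets and generalized polyhedra, the answer reduces to the alternative between $T\in\Phi_+$ and (4). General convex sets can also be regular through a transfinite chain of faces. When $Y$ is complete, regularity for all operators can be read off from the lines through the reference point. The completeness of $X$ is used in Lemma 2.2, and incomplete domains are not treated here.

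## References

[1] J. M. Borwein, Y. Lucet, B. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000) 375-393.

[2] J. M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981) 495-530.

[3] J. V. Burke, M. C. Ferris, A Gauss-Newton method for convex composite optimization, Math. Program. 71 (1995) 179-194.

[4] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441-453.

[5] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221-239.

[6] L. Drewnowski, Quasi-complements in F-spaces, Studia Math. 77 (1984) 373-391.

[7] V. V. Gorokhovik, Characterizations of faces of convex sets in infinite-dimensional vector spaces, arXiv:2506.08742 (2025).

[8] T. Kato, Perturbation theory for nullity, deficiency and other quantities of linear operators, J. Analyse Math. 6 (1958) 261-322.

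[9] D. Kitson, R. M. Timoney, Operator ranges and spaceability, J. Math. Anal. Appl. 378 (2011) 680-686.

[10] V. Klee, The structure of semispaces, Math. Scand. 4 (1956) 54-64.

[11] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces I: Sequence Spaces, Springer, Berlin, 1977.

[12] S. M. Robinson, Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976) 130-143.

[13] M. S. Scott, Convexity from order: a theory of faces and generalized separation, arXiv:2609.05775 (2026).

[14] A. Uderzo, On Lipschitzian properties of multifunctions defined implicitly by "split" feasibility problems, arXiv:2603.29703 (2026).

[15] J. Wang, T. Gao, C. Li, X. Q. Yang, Relative regularity conditions and linear regularity properties for split feasibility problems in normed linear spaces, J. Math. Anal. Appl., article 127982, doi:10.1016/j.jmaa.2023.127982.

[16] J. H. Wang, Y. H. Hu, C. Li, J. C. Yao, Linear convergence of CQ algorithms and applications in gene regulatory network inference, Inverse Probl. 33 (2017) 055017.

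[17] X. Y. Zheng, Error bounds for set inclusions, Sci. China Ser. A 46 (2003) 750-763.
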